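\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\Snp}{\mathcal{S}^n_+}
\newcommand{\Sc}{\mathcal{S}_c}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\face}{face}

\title{Minimal faces of chordal completion problems by subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drusvyatskiy, Pataki, and Wolkowicz showed that the minimal face of a
semi-definite or Euclidean distance completion problem on a chordal graph is the
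intersection of the faces determined by the cliques. We give a short and
self-contained proof, allowing unspecified diagonal entries. To see that a matrix
lies in the minimal face, we subtract a small multiple of it from the data,
complete what remains, and add the multiple back. The argument uses no duality,
relative interiors, or rank computations. It also yields the relationship, found
by the same authors, between singularity degree and exposed faces of conic images.
\end{abstract}

\section{Introduction}

Let $G$ be an undirected graph on $V=\{1,\ldots,n\}$, possibly with loops, and
attach a number $a_{ij}$ to each edge $ij$. In the \emph{semi-definite (PSD)
completion problem} one looks for a positive semi-definite matrix with these
entries, and in the \emph{Euclidean distance (EDM) completion problem} for points
with these squared distances. The feasible region $F$ of either problem often
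lies in a proper face of the underlying cone, and knowing the smallest such face
lets one shrink the problem and restore strict feasibility. Krislock and
Wolkowicz \cite{KW} proposed to obtain faces from the cliques of $G$. Keeping
only the constraints inside a clique $\chi$ gives a relaxation $F_\chi\supseteq F$
whose minimal face is easy to compute. This raises a question:
\begin{center}
Is the minimal face of $F$ the intersection of the minimal faces of the sets $F_\chi$?
\end{center}
Drusvyatskiy, Pataki, and Wolkowicz \cite[Theorems 4.7 and 4.13]{DPW} proved that
the answer is yes for chordal graphs. In the PSD case, only the subgraph induced
on the looped vertices has to be chordal. See also the survey
\cite[Section 5.1]{DW}. Our aim is a simpler proof of this result, which appears
below as Theorems~\ref{thm:psd} and~\ref{thm:edm}. (The closedness results of
\cite[Section 3]{DPW} already have elementary proofs, and we do not revisit them.)

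We know of two earlier arguments. The original one transfers exposing vectors
between a cone and its linear image, describes that image by the completion
theorems of Grone, Johnson, S\'a, and Wolkowicz \cite{GJSW} and of Bakonyi and
Johnson \cite{BJ}, and concludes with the calculus of relative interiors.
Unspecified diagonal entries require a further lemma on maximal rank completions.
The second argument is due to Tanigawa
\cite[Proposition 3.3, Lemma 4.1, Theorem 4.5]{Tan} and is phrased in terms of
singularity degree. It glues maximal rank solutions across a clique sum, adds
their dual certificates, and verifies that the resulting ranks are complementary.
This has the merit of applying to clique sums of arbitrary graphs. It treats PSD
completions with a specified diagonal, and refers to the lemma of \cite{DPW} for
the remaining patterns.

Our observation is that neither a maximal rank solution nor a dual certificate
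has to be produced. If a matrix $Z$ lies in all the clique faces, then for small
$\epsilon>0$ the data $a_{ij}-\epsilon Z_{ij}$ are still positive semi-definite on
every clique. By chordality they have a completion $Y$, and \emph{any} completion
will do: the matrix $Y+\epsilon Z$ is feasible, and this forces $Z$ into the
minimal face. The same three sentences settle the EDM case. Unspecified diagonal
entries cost one more formula, namely \eqref{eq:W}.

The idea of deducing the result from the existence of completions comes from
\cite{DPW}, and the two lemmas in Section~\ref{sec:prel} are classical. What is
new here, as far as we are aware, is the subtraction argument and its extension
to unspecified diagonals. We prove both lemmas in full, so that the only result
quoted in the proofs of Theorems~\ref{thm:psd} and~\ref{thm:edm} is that a chordal
graph has a simplicial vertex.

Section~\ref{sec:prel} fixes notation and establishes the two lemmas.
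Section~\ref{sec:main} contains the subtraction argument and its consequences for
singularity degree.

\section{Preliminaries}\label{sec:prel}

\subsection{Faces of convex cones}

Let $C$ be a convex cone in a Euclidean space. Our cones contain the origin but
need not be closed. A \emph{face} of $C$ is a convex set $T\subseteq C$ such that
$Z_1,Z_2\in T$ whenever $Z_1,Z_2\in C$ and $\lambda Z_1+(1-\lambda)Z_2\in T$ for
some $\lambda\in(0,1)$. The smallest face containing a set $S\subseteq C$ is
written $\face(S,C)$. A vector $v$ \emph{exposes} the face $T$ if
$\langle v,\cdot\rangle$ is nonnegative on $C$ and $T=C\cap v^\perp$. We rely on
the following standard description of minimal faces; compare \cite{BS}.

\begin{lemma}[Minimal faces]\label{lem:face}
For any nonempty convex set $S\subseteq C$, we have
\[
\face(S,C)=\{Z\in C:\ X-\epsilon Z\in C\text{ for some }X\in S\text{ and }\epsilon>0\}.
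\]
\end{lemma}

\begin{proof}
Call the right-hand side $T$, and note that the condition $X-\epsilon Z\in C$
persists when $\epsilon$ is decreased. Hence $T$ is convex, and clearly it
contains $S$. If $X-\epsilon(\lambda Z_1+(1-\lambda)Z_2)\in C$ with $Z_1,Z_2\in C$
and $\lambda\in(0,1)$, then $X-\epsilon\lambda Z_1$ and $X-\epsilon(1-\lambda)Z_2$
lie in $C$. So $T$ is a face. Finally, given $Z\in T$, take $\epsilon<1$ and write
$X=\epsilon Z+(1-\epsilon)\frac{X-\epsilon Z}{1-\epsilon}$. This shows that every
face containing $S$ contains $Z$.
\end{proof}

\subsection{The PSD and EDM cones}

We write $\Sn$ for the real symmetric $n\times n$ matrices with the trace inner
product, $\Snp$ for the PSD cone, and $X\succeq Y$ when $X-Y$ is PSD. The
\emph{centered} matrices form the subspace $\Sc=\{X\in\Sn:Xe=0\}$, where $e$ is
the all-ones vector. An \emph{EDM} is a matrix of the form $(\|p_i-p_j\|^2)$ for
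some points $p_i$ in a Euclidean space, and $\EE^n$ is the set of $n\times n$
EDMs. Define the linear map $\KK$ by
\[
\KK(X)_{ij}=X_{ii}+X_{jj}-2X_{ij}.
\]
It sends the Gram matrix of a family of points to their EDM. Since the points can
be translated so as to sum to zero, we have
\begin{equation}\label{eq:K}
\KK(\Sc\cap\Snp)=\EE^n.
\end{equation}

\subsection{Completions on chordal graphs}

Fix a graph $G=(V,E)$ with $E\subseteq\{ij:1\le i\le j\le n\}$. Put
$L=\{i:ii\in E\}$ and $L^c=V\setminus L$, and let $G_L$ be the subgraph induced
on $L$. A \emph{cross edge} is an edge joining $L$ to $L^c$. A \emph{partial
matrix} is a vector $a\in\R^E$, and $X\in\Sn$ is a \emph{completion} of $a$ if
$\PP(X)=a$, where $\PP(X):=(X_{ij})_{ij\in E}$.

For $X\in\Sn$ and $\chi\subseteq V$, let $X_\chi$ be the principal submatrix
indexed by $\chi$. If $\chi\subseteq L$ is a clique, then $a$ specifies a full
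symmetric matrix $a_\chi$, and we call $a$ a \emph{partial PSD matrix} if all
these matrices are PSD. When discussing EDMs we take $L=\emptyset$, as in
\cite{DPW}, and give $a_\chi$ a zero diagonal. Then $a$ is a \emph{partial EDM} if
$a_\chi$ is an EDM for every clique $\chi$ of $G$. In both definitions it is
enough to check the maximal cliques.

A graph is \emph{chordal} if, disregarding loops, it has no induced cycle of
length four or more. Induced subgraphs inherit this property. By a theorem of
Dirac \cite{Dirac}, every nonempty chordal graph has a \emph{simplicial} vertex,
meaning one whose neighbors form a clique.

The next lemma is due to \cite{GJSW} for PSD matrices and to \cite{BJ} for EDMs.
The proof by gluing configurations is also well known; see e.g.\ \cite{Lau,LV}
for arguments of this kind.

\begin{lemma}[Existence of completions]\label{lem:compl}\leavevmode
\begin{enumerate}
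\item If $G_L$ is chordal, then every partial PSD matrix $a$ that vanishes on the
cross edges has a PSD completion.
\item If $G$ is chordal and $L=\emptyset$, then every partial EDM $a$ has an EDM
completion.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first claim we take the $L\times L^c$ block to be zero. The $L^c\times L^c$
block can be made PSD by choosing its free diagonal large. So there we may assume
$L=V$.

Let $\varphi(p,q)$ stand for $\langle p,q\rangle$ in the first claim and for
$\|p-q\|^2$ in the second, and fix $d\ge n$. By induction on the number of
vertices, starting from the empty graph, we find points $p_i\in\R^d$ with
$\varphi(p_i,p_j)=a_{ij}$ for all $ij\in E$. Let $k$ be a simplicial vertex and
$N\subseteq V\setminus\{k\}$ its set of neighbors. Induction supplies the points
$p_i$ for $i\ne k$. By hypothesis, the data on the clique $N\cup\{k\}$ are
realized by some points $q_i\in\R^d$.

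There is a map $Q\colon\R^d\to\R^d$ that preserves $\varphi$ and sends $q_i$ to
$p_i$ for all $i\in N$. Indeed, in the first case $\sum_{i\in N}c_iq_i$ and
$\sum_{i\in N}c_ip_i$ always have the same norm, so $q_i\mapsto p_i$ defines a
linear isometry between the spans, which extends to $\R^d$. The second case
reduces to the first by polarization, after translating the two families so that
$p_j=q_j=0$ for one $j\in N$. (If $N=\emptyset$, take the identity.) Setting
$p_k:=Q(q_k)$ completes the induction.
\end{proof}

\section{Minimal faces \& subtraction}\label{sec:main}

We first show the method on a general feasible conic system
\[
F=\{X\in C:\MM(X)=b\},
\]
where $\MM$ is a linear map between Euclidean spaces. The system has
\emph{singularity degree at most one} \cite{Sturm} if $\face(F,C)$ is exposed by a
vector of the form $\MM^*v$, possibly zero. The following result is from
\cite[Theorem 4.1]{DPW}. It is the starting point of the original proof of the
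chordal theorems, but we will not need it afterwards.

\begin{theorem}[Faces of conic images]\label{thm:image}
Suppose that $F\neq\emptyset$, and set $N:=\face(b,\MM(C))$. Then
$C\cap\MM^{-1}N=\face(F,C)$. Moreover, $v$ exposes $N$ if and only if $\MM^*v$
exposes $\face(F,C)$. In particular, the singularity degree is at most one exactly
when $N$ is exposed.
\end{theorem}

\begin{proof}
Let $Z\in C$. By Lemma~\ref{lem:face}, we have $\MM(Z)\in N$ exactly when
$b-\epsilon\MM(Z)=\MM(Y)$ for some $Y\in C$ and $\epsilon>0$. This equation says
that $Y+\epsilon Z\in F$, so by the same lemma it is solvable exactly when
$Z\in\face(F,C)$.

Next, $\langle v,\cdot\rangle$ is nonnegative on $\MM(C)$ exactly when
$\langle\MM^*v,\cdot\rangle$ is nonnegative on $C$. The subsets $N$ and
$\MM(C)\cap v^\perp$ of $\MM(C)$ are equal exactly when their preimages in $C$ are
equal, and these preimages are $\face(F,C)$ and $C\cap(\MM^*v)^\perp$.
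\end{proof}

\subsection{Subtraction for completion problems}

We come to the main result, beginning with the semi-definite case.

\begin{theorem}[Minimal face of a chordal PSD completion problem]\label{thm:psd}
Suppose that $G_L$ is chordal, and let $\Theta$ be its set of maximal cliques
(with $\Theta=\{\emptyset\}$ if $L=\emptyset$). For a partial PSD matrix
$a\in\R^E$, define
\[
F:=\{X\in\Snp:\PP(X)=a\},\qquad F_\chi:=\{X\in\Snp:X_\chi=a_\chi\}.
\]
If $F$ is nonempty, then
\begin{equation}\label{eq:main}
\face(F,\Snp)=\bigcap_{\chi\in\Theta}\face(F_\chi,\Snp).
\end{equation}
\end{theorem}

\begin{proof}
The inclusion $\subseteq$ holds because $F\subseteq F_\chi$. Let $Z$ belong to the
right-hand side. By Lemma~\ref{lem:face}, there is $\epsilon>0$ such that each of
the finitely many sets $F_\chi$ contains a matrix $\succeq\epsilon Z$. Passing to
principal submatrices, we get
\begin{equation}\label{eq:local}
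a_\chi-\epsilon Z_\chi\succeq0\qquad\text{for all }\chi\in\Theta.
\end{equation}
If there are no cross edges, then $a-\epsilon\PP(Z)$ has a PSD completion $Y$ by
Lemma~\ref{lem:compl}. Thus $Y+\epsilon Z\in F$, and Lemma~\ref{lem:face} gives
$Z\in\face(F,\Snp)$.

In general we subtract a matrix that also cancels the data on the cross edges.
Order the vertices so that $L$ comes first, pick any
$X=\left[\begin{smallmatrix}X_L&B\\B^T&X_{L^c}\end{smallmatrix}\right]\in F$, and
set
\begin{equation}\label{eq:W}
W:=\begin{bmatrix}\frac12X_L&B\\B^T&2X_{L^c}\end{bmatrix}
+\frac{\epsilon}{2}\begin{bmatrix}Z_L&0\\0&Z_{L^c}\end{bmatrix}.
\end{equation}
The first term is $DXD$ with $D=\frac1{\sqrt2}I\oplus\sqrt2\,I$, and the second is
$\frac\epsilon4(Z+JZJ)$ with $J=I\oplus(-I)$. Hence $W\succeq\frac\epsilon4Z$. The
partial matrix $a-\PP(W)$ vanishes on the cross edges, and on each $\chi\in\Theta$
it equals $\frac12(a_\chi-\epsilon Z_\chi)\succeq0$. By Lemma~\ref{lem:compl} it
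has a PSD completion $Y$. Then $Y+W\in F$ and $Y+W\succeq\frac\epsilon4Z$, so
Lemma~\ref{lem:face} again gives $Z\in\face(F,\Snp)$.
\end{proof}

\begin{remark}[The role of feasibility]
The hypothesis $F\ne\emptyset$ is left implicit in \cite[Theorem 4.7]{DPW}. It is
automatic when there are no cross edges, by Lemma~\ref{lem:compl}. Nothing is lost
by stating it, because \eqref{eq:main} is false whenever $F=\emptyset$. Indeed, in
that case there is a vertex $j\in L^c$, and the left-hand side is contained in
$\{0\}$. On the other hand, let $e_j$ be the $j$th unit vector. Padding $a_\chi$
with zeros and adding $e_je_j^T$ gives a matrix in $F_\chi$, so the right-hand
side contains $e_je_j^T$.
\end{remark}

The exposing vector found in \cite{DPW} can now be read off from
\eqref{eq:local}.

\begin{corollary}[Singularity degree, PSD case]\label{cor:psd}
In the setting of Theorem~\ref{thm:psd}, let $v_\chi$ be the orthogonal projector
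onto $\ker a_\chi$, padded with zeros to size $n\times n$. Then
$\Omega:=\sum_{\chi\in\Theta}v_\chi$ exposes $\face(F,\Snp)$, and the singularity
degree is at most one.
\end{corollary}

\begin{proof}
The preceding proof shows that a matrix $Z\succeq0$ lies in $\face(F,\Snp)$
exactly when \eqref{eq:local} holds for some $\epsilon>0$. This means that
$\ker a_\chi\subseteq\ker Z_\chi$ for all $\chi$, or equivalently that all the
nonnegative numbers $\langle v_\chi,Z\rangle$ vanish. So $\Omega$ exposes the
face. Since $\Omega$ is supported on $E$, it lies in the range of $\PP^*$.
\end{proof}

For Euclidean distance matrices there are no cross edges, and plain subtraction
suffices.

\begin{theorem}[Minimal face of a chordal EDM completion problem]\label{thm:edm}
Suppose that $G$ is chordal, let $\Theta$ be its set of maximal cliques, and put
$C:=\Sc\cap\Snp$. For a partial EDM $a\in\R^E$, define
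\[
F:=\{X\in C:\PP(\KK(X))=a\},\qquad F_\chi:=\{X\in C:\KK(X)_\chi=a_\chi\}.
\]
Then
\[
\face(F,C)=\bigcap_{\chi\in\Theta}\face(F_\chi,C).
\]
\end{theorem}

\begin{proof}
The set $F$ is nonempty by Lemma~\ref{lem:compl} and \eqref{eq:K}, and the
inclusion $\subseteq$ holds because $F\subseteq F_\chi$. Let $Z$ belong to the
right-hand side. By Lemma~\ref{lem:face}, there is $\epsilon>0$ such that each
$F_\chi$ contains a matrix $X$ with $X-\epsilon Z\in C$. Applying $\KK$ and passing
to principal submatrices, we find that
\begin{equation}\label{eq:localedm}
a_\chi-\epsilon\KK(Z)_\chi\ \text{ is an EDM for all }\chi\in\Theta.
\end{equation}
By Lemma~\ref{lem:compl} and \eqref{eq:K}, there is $Y\in C$ with
$\PP(\KK(Y))=a-\epsilon\PP(\KK(Z))$. Thus $Y+\epsilon Z\in F$, and
Lemma~\ref{lem:face} gives $Z\in\face(F,C)$.
\end{proof}

\begin{corollary}[Singularity degree, EDM case]\label{cor:edm}
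In the setting of Theorem~\ref{thm:edm}, with ambient space $\Sc$, the singularity
degree is at most one.
\end{corollary}

\begin{proof}
By the preceding proof, a matrix $Z\in C$ lies in $\face(F,C)$ exactly when
\eqref{eq:localedm} holds for some $\epsilon>0$. Schoenberg's criterion \cite{Sch}
states that a symmetric matrix with zero diagonal is an EDM if and only if its
quadratic form is nonpositive on $e^\perp$. For $u\in\R^\chi$ with $u\perp e$, we
have $u^T\KK(Z)_\chi u=-2u^TZ_\chi u$. So \eqref{eq:localedm} reads
$-u^Ta_\chi u\ge2\epsilon\,u^TZ_\chi u$ for all such $u$. This holds for some
$\epsilon>0$ exactly when each $Z_\chi$ vanishes on the subspace
$U_\chi:=\{u\perp e:u^Ta_\chi u=0\}$.

Hence $\face(F,C)$ is exposed by the sum $\Omega$ of the orthogonal projectors
onto the spaces $U_\chi$, padded with zeros. We have $\Omega e=0$, and the
off-diagonal entries of $\Omega$ are supported on $E$. Therefore
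$\langle\Omega,X\rangle=-\sum_{ij\in E}\Omega_{ij}\KK(X)_{ij}$ for all $X$, which
says that $\Omega$ lies in the range of $(\PP\circ\KK)^*$.
\end{proof}

\section*{Conclusion}

A matrix in the cone belongs to the minimal face of a completion problem precisely
when a small multiple of it can be subtracted from the data without destroying
feasibility. On a chordal graph feasibility is decided one clique at a time, and
therefore so is membership in the minimal face. Cross edges do not interfere,
since a rescaled feasible matrix cancels them while using up only half of the data
on the cliques. Chordality enters only through Lemma~\ref{lem:compl}, and it
cannot be dropped: Tanigawa \cite[Theorem 4.5]{Tan} showed that every nonchordal
graph, with all diagonal entries specified, carries a PSD completion problem of
singularity degree at least two.

\end{document}
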